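# Quantile Regret for Convex Bandits in High Dimensions via Random Flats

Claude

*Autonomous unpublished manuscript*

## Abstract

With full information, an online convex optimizer can compete with all but the top $\epsilon$ fraction of a convex body at a cost that is logarithmic in $1/\epsilon$ and free of the dimension $d$. With bandit feedback, the known bounds are polynomial either in $d$ or in $1/\epsilon$. We show that both polynomial dependences can be removed at once. For every convex body and every log-concave prior, one parameter-free algorithm has expected $\epsilon$-regret $\sqrt T\,\mathrm{polylog}(d,T,1/\epsilon)$ on any oblivious sequence of bounded convex losses, simultaneously for all $\epsilon$ and all horizons $T$. The reason is geometric: a random affine subspace of dimension $O(\ln^2(e/\epsilon)\ln d)$ is likely to meet any given convex set of measure $\epsilon$. The square cannot be avoided by any distribution over subspaces. Obliviousness is also necessary, since an adaptive adversary can force $\epsilon$-regret of order $T^{3/4}$.

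## 1 Introduction

This paper asks whether guarantees that ignore the size of the action set survive when the learner observes only its own loss.

When there are very many actions, a natural substitute for the usual regret is *$\epsilon$-regret*, which compares the learner with all but the top $\epsilon$ fraction of them [13, 24]. Luo and Schapire [27] derived such bounds from drifting games. They also extended the notion to online convex optimization, where fractions are measured by volume. With full information, their algorithm NormalHedge.DT has $\epsilon$-regret $O(\sqrt{T\ln(1/\epsilon)+T\ln\ln T})$ on any convex body, for all $\epsilon$ and $T$ at once. The dimension does not appear. Their bandit bound, in contrast, is $O(\sqrt{TN\ln(1/\epsilon)})$ for $N$ actions, and says nothing about a continuum.

Two approaches are available for convex losses with bandit feedback. One samples about $1/\epsilon$ points and treats them as arms, which gives $\tilde O(\sqrt{T/\epsilon})$. The other competes with the best point of the body, which gives $\mathrm{poly}(d)\sqrt T$ up to logarithms [10]. Both bounds are vacuous when $d=1/\epsilon=T$. Each also reflects a real obstacle: $\sqrt{T/\epsilon}$ is unavoidable for unstructured actions [3], and $d\sqrt T$ is unavoidable for the usual regret [14].

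We show that convexity and the quantile benchmark together remove both obstacles. Our method also starts from a random sample, but it plays in the sample's *affine hull*. The convex hull of $k$ samples meets a halfspace of measure $\epsilon$ with probability at most $k\epsilon$. Once negative weights are allowed, polylogarithmically many samples suffice for any convex set of that measure. Our results are as follows.

**Random Flats:** (Section 3.2) For any log-concave measure, a random flat of dimension $O(\ln^2(e/\epsilon)\ln d)$ meets a given convex set of measure $\epsilon$ with high probability. The set may be asymmetric and very thin. The bound is sharp for our flats, and the square is necessary for all flats.

**Bandit Convex Optimization:** (Section 3.1) Up to logarithmic factors in the dimensions involved, minimax $\epsilon$-regret lies between the usual minimax regrets in dimensions $\ln(1/\epsilon)$ and $\ln^2(1/\epsilon)$. Any bound for convex bandits therefore becomes an $\epsilon$-regret bound that is polylogarithmic in $d$.

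**Parameter-Free Bounds:** (Sections 3.3 and 4) A drifting game played over flats of different dimensions gives one algorithm for all $\epsilon$ and $T$. Its regret to any distribution over actions is $\tilde O(\sqrt T)$ times a polynomial in the relative entropy to the prior.

**Non-oblivious Adversaries:** (Section 4) An adversary who sees past actions can force $\epsilon$-regret $\Omega(T^{3/4})$ in dimension $\lceil\sqrt T\rceil$. Sublinear $\epsilon$-regret with polylogarithmic dependence on $d$ remains possible.

**Related work:** Regret $\mathrm{poly}(d)\sqrt T$ for adversarial convex bandits is due to Bubeck and Eldan [10]. Efficient algorithms appear in [11, 16]. The exponent of $d$ was lowered to $5/2$ in [25] and recently to $3/2$ in [4]; see [14, 30] for lower bounds. We use these algorithms as black boxes.

Random subspaces are a standard tool under margin assumptions [2] and for objectives of low effective dimension [32]. Closest to our geometric question are Gordon's escape theorem [20] and the work of Cartis, Massart and Otemissov [12], who bound the probability that a random subspace meets a ball of near-minimizers. We assume only a lower bound on measure. Our proof combines Mendelson's small-ball method [28], in the form used by Tropp [31], with the two deep theorems reviewed in Section 2.

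The algorithm of Section 3.3 follows the ideas of CORRAL [1], with bonuses in the spirit of [17]. An adversary that penalizes directions the learner has discovered also appears in [8], for a different problem.

## 2 Reviewing Log-Concave Measures

Throughout, $d,T\ge2$, $0<\epsilon\le1$, and
$$\kappa=\ln(e/\epsilon).$$
The letters $C,c$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of the logarithms of the dimension and the horizon. We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. A *flat* is an affine subspace.

A probability measure $\mu$ on $\mathbb R^d$ is *log-concave* if it has a density whose logarithm is concave. The main example is the uniform measure on a convex body. It is *isotropic* if it has mean zero and identity covariance, which can always be arranged by an invertible affine map. By Prékopa's theorems [29], sums of independent log-concave vectors are log-concave, and for convex sets $A,B$ and $\lambda\in(0,1)$,
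$$\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}.\tag{1}$$

Let $X$ be isotropic and log-concave. The recently proved Kannan–Lovász–Simonovits (KLS) conjecture states that $X$ satisfies a Poincaré inequality with a universal constant [7, Theorem 1.1]; see also [5] and the references there. By [21], it follows that every 1-Lipschitz function $h$ satisfies
$$\Pr\big[\,|h(X)-\mathbb Eh(X)|\ge u\,\big]\le Ce^{-cu}\qquad(u\ge0).\tag{2}$$

A *gauge* is a finite, nonnegative, convex and positively homogeneous function. Theorem 1.5 of Bizeul and Klartag [6], together with the KLS bound, states that every gauge $h$ satisfies
$$\frac{c}{\sqrt{\ln d}}\,\mathbb Eh(G)\le\mathbb Eh(X)\le C\sqrt{\ln d}\;\mathbb Eh(G).\tag{3}$$
The right inequality goes back to Eldan and Lehec [15]. Using Klartag's earlier logarithmic bound [23] in place of [7] would only raise the powers of $\ln d$ below.

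## 3 Bandit $\epsilon$-Regret as a Low-Dimensional Game

### 3.1 Minimax Equivalence

The player is given a convex body $S\subset\mathbb R^d$ and a log-concave prior $\mu$ with $\mu(S)=1$. Before the game, an oblivious adversary fixes convex functions $f_1,\dots,f_T:S\to[0,1]$. On round $t$, the player picks $x_t\in S$, possibly at random, and observes only $f_t(x_t)$. With $F=\sum_tf_t$, define
$$q_\epsilon(F)=\min\{r:\mu(F\le r)\ge\epsilon\},\qquad \mathbf R_T^\epsilon=\sum_{t=1}^Tf_t(x_t)-q_\epsilon(F).$$
For uniform $\mu$ and $\epsilon<1$, this is the $\epsilon$-regret of [27]. The usual regret has $\inf_SF$ in place of $q_\epsilon(F)$.

Let $V_T^\epsilon(d)$ be the supremum, over $S$ and $\mu$ in $\mathbb R^d$, of the minimax expected $\epsilon$-regret. Let $V_T(k)$ be the supremum, over compact convex sets of dimension at most $k$, of the minimax expected usual regret.

If $\mu$ has mean $\bar x$ and covariance $\Sigma$, its *Gaussian flat* is
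$$E_k=\bar x+\mathrm{span}\{\Sigma^{1/2}G_1,\dots,\Sigma^{1/2}G_k\},$$
where the $G_i$ are independent standard Gaussian vectors. The section $S\cap E_k$ is nonempty because it contains $\bar x$.

> **Algorithm 1: Conversion of a Low-Dimensional Bandit Algorithm**
>
> **Input:** a dimension $k$ and a convex bandit algorithm $\mathcal B$.
>
> 1. Draw $E_k$ once, before the first round.
> 2. Run $\mathcal B$ on the action set $S\cap E_k$ for $T$ rounds.

**Theorem 1.** *Let $m=\min\{d,\lfloor\ln(1/\epsilon)/\ln T\rfloor\}$ and $k=\lceil C(\kappa^2\ln d+\ln T)\rceil$. Then*
$$V_T(m)-1\;\le\;V_T^\epsilon(d)\;\le\;V_T(k)+1,$$
*and the upper bound is achieved by Algorithm 1.*

The proof, given Theorem 2 below, is in Appendix A.

**Corollary 1.** *If $V_T(k)=\tilde O(k^a\sqrt T)$, then $V_T^\epsilon(d)=\tilde O(\kappa^{2a}\sqrt T)$.*

Lattimore's theorem [25, Theorem 1], applied in John's position, gives $V_T(k)\le Ck^{5/2}\sqrt T\ln(kT)$. Hence $V_T^\epsilon(d)=\tilde O(\kappa^5\sqrt T)$. The exponent $a=3/2$ of [4] improves this to $\tilde O(\kappa^3\sqrt T)$.

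In the other direction, $V_T(m)\ge cm\sqrt T$ for $T\ge m^2$ [14]. So the exponent of $\kappa$ must be at least $1$, whereas it is $1/2$ with full information.

### 3.2 Random Flats

The set $\{F\le q_\epsilon(F)\}$ is convex and has measure at least $\epsilon$. Algorithm 1 only needs its flat to meet this set.

**Theorem 2.** *Let $\mu$ be log-concave on $\mathbb R^d$, and let $A$ be convex with $\mu(A)\ge\epsilon$. Each of the following flats meets $A$ with probability at least $1-e^{-ck}$:*

*(1) the Gaussian flat $E_k$, if $k\ge C\kappa^2\ln d$;*

*(2) the affine hull of $k$ independent samples from $\mu$, if $k\ge C\kappa^2\ln^2d$.*

Part (2) allows Algorithm 1 to be run with no knowledge of $\mu$ beyond $k$ samples, at the price of a factor $\ln d$ in $k$.

A flat that misses $A$ lies in a hyperplane with $A$ on one side. We first show that the normals of such hyperplanes form a set of small width. For a compact set $\Theta$ containing $0$, let $h_\Theta(x)=\max_{\theta\in\Theta}\theta\cdot x$, which is a gauge. Define
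$$\Theta_A=\{\theta:\ |\theta|\le1\ \text{ and }\ \theta\cdot x\le1\text{ for all }x\in A\}.$$

**Lemma 1.** *Let $\mu$ be isotropic and log-concave, let $\mu(A)\ge\epsilon$, and put $h=h_{\Theta_A}$. Then $\mathbb Eh(G)\le C\kappa\sqrt{\ln d}$. Moreover, $\mathbb Eh(Y)\le C\kappa\ln d$ for every isotropic log-concave $Y$.*

*Proof.* The function $h$ is 1-Lipschitz and is at most $1$ on $A$. Let $X\sim\mu$ and $u=\mathbb Eh(X)-1$. If $u>0$, then Eq. (2) gives $\epsilon\le\Pr[h(X)\le1]\le Ce^{-cu}$. So in all cases $\mathbb Eh(X)\le C\kappa$. The left side of Eq. (3), applied to $X$, gives the first claim. The right side, applied to $Y$, then gives the second. ∎

Next we show that random points do not all lie on a hyperplane whose normal comes from a set of small width.

**Lemma 2.** *Let $X_1,\dots,X_k$ be i.i.d., isotropic and log-concave, and let $\sigma_1,\dots,\sigma_k$ be independent random signs. Let $\Theta\ni0$ be compact, and put $w=\mathbb Eh_\Theta\big(k^{-1/2}\sum_i\sigma_iX_i\big)$. If $k\ge C(1+w)^2$, then with probability at least $1-e^{-ck}$ there is no pair $(\theta,r)\in\Theta\times\mathbb R$ such that*
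$$|\theta|^2+r^2=1\qquad\text{and}\qquad\theta\cdot X_i=r\ \text{ for all }i.\tag{4}$$

*Proof.* Let $\mathcal G$ consist of the functions $g(x)=\theta\cdot x-r$ with $\theta\in\Theta$ and $|\theta|^2+r^2=1$. Let $\phi(u)=\min\{|u|,1\}$.

Each $g\in\mathcal G$ has $\mathbb Eg(X_1)^2=1$ by isotropy, and $\mathbb Eg(X_1)^4\le C$ by Eq. (2). The Paley–Zygmund inequality gives $\Pr[|g(X_1)|\ge1/2]\ge c$. Hence $\mathbb E\phi(g(X_1))\ge3c_0$ for a universal $c_0>0$. Put
$$Z=\sup_{g\in\mathcal G}\sum_{i=1}^k\big(\mathbb E\phi(g(X_i))-\phi(g(X_i))\big).$$
Since $\phi$ is 1-Lipschitz, symmetrization and contraction [9] give
$$\mathbb EZ\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(X_i)\le2\,\mathbb Eh_\Theta\Big(\sum_i\sigma_iX_i\Big)+2\,\mathbb E\Big|\sum_i\sigma_i\Big|\le2\sqrt k\,(w+1).$$
This is at most $c_0k$ by the assumption on $k$.

Changing one $X_i$ changes $Z$ by at most $1$. By the bounded differences inequality, $Z\le2c_0k$ with probability at least $1-e^{-2c_0^2k}$. On that event,
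$$\sum_i\phi(g(X_i))\ge c_0k\qquad\text{for all }g\in\mathcal G,\tag{5}$$
so no $g\in\mathcal G$ vanishes at all the $X_i$. ∎

*Proof of Theorem 2.* The statement is affinely invariant, so assume $\mu$ is isotropic. Let $X_1,\dots,X_k$ be the Gaussian vectors in case (1) and the samples in case (2). In both cases the flat contains their affine hull.

Suppose this hull misses $A$. The set $A$ is convex with positive volume, so it has nonempty interior. By the Hahn–Banach theorem, the hull lies in a hyperplane $\{x:\theta\cdot x=r\}$ disjoint from that interior. Choose the sign and scale so that $\theta\cdot x\le r$ on $A$ and $|\theta|^2+r^2=1$. Then $\theta\in\Theta_A$ and Eq. (4) holds.

It remains to apply Lemma 2 with $\Theta=\Theta_A$. For fixed signs, $k^{-1/2}\sum_i\sigma_iX_i$ is standard Gaussian in case (1), and isotropic and log-concave in case (2). Lemma 1 gives $w\le C\kappa\sqrt{\ln d}$ and $w\le C\kappa\ln d$ respectively. ∎

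Some priors, including the uniform measures on cubes and Euclidean balls, satisfy Eq. (2) with $e^{-cu^2}$ in place of $e^{-cu}$. For them the first step of Lemma 1 gives $C\sqrt\kappa$, so $\kappa^2$ can be replaced by $\kappa$ in Theorem 2 and in the choice of $k$ for Algorithm 1. For general priors this is impossible.

**Theorem 3.** *(1) Let $m\ge2$ be an integer, and let $\mu$ be uniform on a simplex of dimension $m^2-1$. For every distribution over flats of dimension at most $k$, some convex set of measure at least $e^{-m-2}$ is met with probability at most $9(k+1)/m^2$.*

*(2) For $d\ge C$ and $\epsilon\le e^{-2}$, there are a log-concave $\mu$ on $\mathbb R^d$ and a convex set of measure $\epsilon$ that $E_k$ misses with probability at least $1/2$ whenever $k\le\min\{\sqrt d,\ c\kappa^2\ln d\}$.*

The proof is in Appendix B.

### 3.3 Designing a Parameter-Free Algorithm

Algorithm 1 needs $\epsilon$ in order to choose $k$. To remove this parameter, we run it on all the sections $S_j=S\cap E_{2^j}$ and let a drifting game choose among them.

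We need a base algorithm with a high probability guarantee. Fokkema et al. [16, Theorem 1] give one whose regret, on any fixed sequence of $n$ losses in dimension $k$, is at most $k^{7/2}\sqrt n\,\mathrm{polylog}(n,k,1/\delta)$ with probability $1-\delta$. As shown in Appendix C, this yields an algorithm $\mathcal B$, which need not know $n$, such that for every fixed sequence of length $n\le T$,
$$\mathbb E\Big[\max_{0\le m\le n}\big(\text{regret of $\mathcal B$ on the first $m$ losses}\big)\Big]\le B(k)\sqrt n,\qquad B(k)=\tilde O(k^{7/2}).\tag{6}$$

There is one chip for each section. As in the bandit drifting game of [27], a chip moves by its importance-weighted loss, up to a shift common to all chips. We use a logarithmic potential, so a chip at position $s$ gets weight $1/s$. A chip that crosses its threshold is pulled back, and this bonus pays for the feedback its algorithm has missed.

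> **Algorithm 2: A Drifting Game over Flats**
>
> **Input:** a horizon $T$ and the sections $S_1,\dots,S_M$, where $M=\lceil\log_2T\rceil$.
>
> Set $\eta=1/\sqrt T$. For each $j$, set $\hat L_j=0$ and $\rho_j=M$, and start a copy $\mathcal B_j$ of $\mathcal B$ on $S_j$.
>
> At all times, chip $j$ is at $s_j=\eta\hat L_j-\rho_j/2+\lambda$. Here $\lambda$ is the unique shift for which all $s_j>0$ and $\sum_j1/s_j=1$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $j$ with probability $1/s_j$. Play the point proposed by $\mathcal B_j$ and observe its loss $\ell_t$.
> 2. With probability $s_j/\rho_j$, pass $\ell_t$ to $\mathcal B_j$. A copy that receives nothing keeps its proposal.
> 3. Add $s_j\ell_t$ to $\hat L_j$.
> 4. While some chip has $s_i>\rho_i$, double $\rho_i$ and restart $\mathcal B_i$ with fresh randomness.

**Lemma 3.** *Fix the sections. The loop in step 4 always terminates, and for every $j\le M$ and $x\in S_j$,*
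$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\big(C\ln^2T+8B(2^j)^2\big)\sqrt T.$$

The proof is in Appendix C. To remove the horizon as well, run Algorithm 2 on consecutive periods of lengths $2,4,8,\dots$, keeping the same flats throughout.

**Theorem 4.** *The resulting algorithm depends only on $S$ and $\mu$. For every oblivious adversary, and simultaneously for all $T$ and $\epsilon$,*
$$\mathbb E\,\mathbf R_T^\epsilon=\tilde O\big(\ln^{14}(e/\epsilon)\sqrt T\big).$$

*Proof.* Let $k=2^j$ be the least power of two above $C(\kappa^2\ln d+\ln T)$. By Theorem 2, with probability at least $1-1/T$ the section $S_j$ contains a point $x$ with $F(x)\le q_\epsilon(F)$. The complementary event contributes at most $1$.

Condition on the flats and compare with this same $x$ in every period. Periods shorter than $k$ contain at most $k$ rounds in total. Lemma 3 applies to each of the other periods, after the last is padded with zero losses. Summing gives $k+\tilde O(k^7\sqrt T)$. ∎

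The exponent $14$ is four times that of the base algorithm, so any improvement to Eq. (6) carries over.

## 4 Extensions and Applications

**Relative Entropy Bounds:** For convex losses and log-concave priors, quantile bounds imply bounds against every distribution over actions.

**Corollary 2.** *For every probability measure $\nu$ on $S$, the algorithm of Theorem 4 satisfies*
$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\mathbb E_\nu F=\tilde O\Big(\big(1+\mathrm{KL}(\nu\|\mu)\big)^{14}\sqrt T\Big).$$

*Proof.* Let $K=\mathrm{KL}(\nu\|\mu)<\infty$ and $g(r)=-\ln\mu(F\le r)$. By Eq. (1) and the convexity of $F$, the function $g$ is convex.

For $X\sim\mu$, the variable $e^{-g(F(X))}$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E_\mu e^{g(F)/2}\le2$. Jensen's inequality and the Donsker–Varadhan inequality give
$$g(\mathbb E_\nu F)\le\mathbb E_\nu\,g(F)\le2K+\ln4.$$
So $q_\epsilon(F)\le\mathbb E_\nu F$ for $\epsilon=e^{-2K}/4$, and Theorem 4 applies. ∎

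If a bound on $K$ is known in advance, Algorithm 1 gives the smaller exponents of Corollary 1.

**Sparse Problems:** Sometimes the quantile is essentially the optimum. Let $\mu$ be uniform on $S=[-1,1]^d$, and suppose the total loss $F$ depends on only $m\ge1$ unknown coordinates. The individual $f_t$ may depend on all of them. The shrinking argument of Appendix A gives $q_\epsilon(F)\le\inf F+1$ for $\epsilon=T^{-m}$. By the remark before Theorem 3, Algorithm 1 then has *usual* regret at most $V_T(\lceil Cm\ln T\ln d\rceil)+2$.

**Derivative-Free Optimization:** A convex function with values in $[0,1]$ on a known $k$-dimensional body can be minimized to accuracy $\delta$, with constant probability, using $k^2\,\mathrm{polylog}(k/\delta)$ exact evaluations [26]. By Theorem 2, a point with $f(x)\le q_\epsilon(f)+\delta$ can therefore be found in dimension $d$ with $\kappa^4\,\mathrm{polylog}(d/\delta)$ evaluations. Random search needs about $1/\epsilon$, and a single finite-difference gradient already needs $d$.

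**Non-oblivious Adversaries:** Suppose now that $f_t$ may depend on $x_1,\dots,x_{t-1}$. This does not affect the full-information bounds of [27], but it changes the bandit rate.

**Theorem 5.** *(1) Let $\mu$ be uniform on the unit ball of dimension $d=\lceil\sqrt T\rceil$. There is a non-oblivious adversary with affine losses against which every algorithm has $\mathbb E\,\mathbf R_T^\epsilon\ge T^{3/4}/600$ for all $\epsilon\le1/4$.*

*(2) For any $S$, $\mu$, $\epsilon$ and $k$, with probability at least $1-e^{-ck}$, all convex functions $F:S\to[0,T]$ simultaneously satisfy*
$$\inf_{S\cap E_k}F\le q_\epsilon(F)+C\kappa T\sqrt{(\ln d)/k}.$$

The proof is in Appendix D. Suppose the base algorithm has regret $\tilde O(k^a\sqrt T)$ against non-oblivious adversaries, as in [11] with $a=9.5$. By part (2), Algorithm 1 with $k=\lceil T^{1/(2a+1)}\rceil$ then has expected $\epsilon$-regret $\tilde O(\kappa T^{1-1/(4a+2)})$.

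**Open Questions:** We have not determined the best exponent of $\kappa$ against oblivious adversaries, or the best exponent of $T$ against non-oblivious ones. We also do not know whether an algorithm that leaves the flat can remove the remaining powers of $\ln d$.

## A Proof of Theorem 1

*Upper bound.* The convex set $A=\{x\in S:F(x)\le q_\epsilon(F)\}$ has measure at least $\epsilon$. It does not depend on $E_k$, because the adversary is oblivious. By Theorem 2 and the choice of $k$, the flat misses $A$ with probability at most $1/(2T)$. Moreover,
$$\mathbf R_T^\epsilon\le\Big(\sum_tf_t(x_t)-\inf_{S\cap E_k}F\Big)+T\cdot\mathbf 1\{E_k\cap A=\emptyset\}.$$
Choose for $\mathcal B$ an algorithm with expected regret at most $V_T(k)+1/2$ on the section, and take expectations.

This choice raises no measurability issue. By Eq. (5), Theorem 2 remains true when each $G_i$ is rounded to a grid with error less than $c_0$, and then only countably many sections occur.

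*Lower bound.* We use the shrinking argument of [22, 27]. Let $S_0$ be a compact convex set of dimension $m'\le m$, viewed in $\mathbb R^{m'}$. Let $\mu$ be uniform on $S=S_0\times[0,1]^{d-m'}$, and extend losses from $S_0$ to $S$ by ignoring the second factor.

For any $x\in S_0$, the set $(1-1/T)x+S_0/T$ has relative volume $T^{-m'}\ge\epsilon$ in $S_0$. By convexity, $F\le F(x)+1$ on this set. Hence $q_\epsilon(F)\le\inf F+1$. Projecting the actions of any algorithm for $S$ thus gives an algorithm for $S_0$ with usual regret at most $\mathbf R_T^\epsilon+1$. ∎

## B Proof of Theorem 3

(1) Let $\Delta$ be the probability simplex in $\mathbb R^{m^2}$, and let $X$ be uniform on it. Since $\mathbb E|X|^2=2/(m^2+1)$, the convex set $D=\{x\in\Delta:|x|\le2/m\}$ has measure at least $1/2$. For $i\le m^2$, put
$$A_i=\tfrac1me_i+\big(1-\tfrac1m\big)D\subset\Delta.$$
Using $\ln(1-1/m)\ge-1/(m-1)$, we get
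$$\mu(A_i)\ge\tfrac12(1-1/m)^{m^2-1}\ge e^{-m-2}.$$
Every $x\in A_i$ has $x_i\ge1/m$ and $|x|\le3/m$.

Let $E$ be a flat of dimension at most $k$, and let $P$ be the orthogonal projection onto its linear span. If $x\in E\cap A_i$, then $|Pe_i|\ge x_i/|x|\ge1/3$. On the other hand, $\sum_i|Pe_i|^2=\operatorname{tr}P\le k+1$. So $E$ meets at most $9(k+1)$ of the $m^2$ sets. Averaging over $E$ proves the claim.

(2) Let $\mu$ have independent coordinates, each a standard exponential variable minus $1$. This measure is isotropic. Put $u=\kappa-2\ge\kappa/3$. The set
$$A=\{x:\ x_1\ge u,\ \ x_j\ge-1\text{ for all }j\}$$
has measure $e^{-u-1}=\epsilon$. The points of $E_k$ are $(g_1\cdot v,\dots,g_d\cdot v)$ for $v\in\mathbb R^k$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^k$.

We use a standard net argument (compare [19]). Let $\tau=\sqrt{(\ln d)/2}$. For large $d$, a standard normal variable is below $-\tau$ with probability at least $d^{-1/3}$. So for a fixed unit vector $v$,
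$$\Pr\big[\min_jg_j\cdot v>-\tau\big]\le\exp(-d^{2/3}).$$
The unit sphere has a $(1/d)$-net with at most $(3d)^k\le(3d)^{\sqrt d}$ points. Also, $\max_j|g_j|\le d$ with probability at least $1-k/d$. Hence for large $d$, with probability at least $3/4$,
$$\min_jg_j\cdot v\le-(\tau-1)|v|\qquad\text{for all }v\in\mathbb R^k.$$

With probability at least $3/4$ we also have $|g_1|\le2\sqrt k$. When both events hold, a point of $E_k\cap A$ must satisfy $|v|\le1/(\tau-1)$, and so $u\le2\sqrt k/(\tau-1)$. This is impossible if $k\le c\kappa^2\ln d$. ∎

## C Proofs of Eq. (6) and Lemma 3

*Proof of Eq. (6).* Run the algorithm of [16] with horizon $n\le T$ and $\delta=T^{-2}$. Its regret on a prefix equals its regret on that prefix followed by zero losses. By a union bound, its guarantee holds for all prefixes with probability at least $1-1/T$. The failure event adds at most $1$ to the expectation. This proves Eq. (6) for known $n$. Restarting with horizons $1,2,4,\dots$ removes the need to know $n$ and costs a factor of at most $4$. ∎

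*Proof of Lemma 3.* Let $y_{t,j}$ be the point proposed by $\mathcal B_j$ on round $t$. Since $j$ is drawn with probability $1/s_j$, the final value of $\hat L_j$ satisfies
$$\mathbb E\hat L_j=\mathbb E\sum_tf_t(y_{t,j})\le T.$$

*Step 1: the thresholds stay bounded.* Since $\sum_i1/s_i=1$, some chip $i$ has $s_i\le M$. If $\rho_j$ is a largest threshold, then
$$s_j=s_i+\eta(\hat L_j-\hat L_i)-(\rho_j-\rho_i)/2\le M+\eta\hat L_j.$$
So a largest threshold is doubled only when it is below $M+\eta\hat L_j$. All thresholds are $M$ times a power of two, so doubling a smaller one does not raise the maximum. Therefore $\max_i\rho_i\le2M+2\eta\sum_i\hat L_i$ at all times. In particular, the loop terminates, and at the end of the game
$$\mathbb E\max_i\rho_i\le2M(1+\sqrt T).\tag{7}$$
Every round starts with $s_i\le\rho_i$ for all $i$, so the probability $s_j/\rho_j$ used by the algorithm is at most $1$.

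*Step 2: the potential.* Define
$$\Phi=\max_{\lambda}\Big\{\sum_i\ln\big(\eta\hat L_i-\rho_i/2+\lambda\big)-\lambda\Big\}+\sum_i\ln\rho_i,$$
where $\lambda$ ranges over values that make all the arguments positive. The maximizer is the shift used by the algorithm. Initially $s_i=\rho_i=M$ and $\lambda=3M/2$, so $\Phi=2M\ln M-3M/2$.

We bound each change in $\Phi$ from below by keeping the old $\lambda$. The loss update multiplies one $s_j$ by $1+\eta\ell_t$. It therefore changes $\Phi$ by at least $\ln(1+\eta\ell_t)\ge\eta\ell_t-\eta^2/2$. A doubling subtracts $\rho_i/2<s_i/2$ from $s_i$ and adds $\ln2$ to $\ln\rho_i$. It therefore does not decrease $\Phi$.

At the end of the game, $s_i\le\rho_i$ for all $i$, and $-\lambda\le\eta\hat L_j-\rho_j/2$. Since $\eta^2T=1$, we obtain
$$2M\ln M-\frac{3M}2+\eta\sum_t\ell_t-\frac12\le\Phi\le2\sum_i\ln\rho_i+\eta\hat L_j-\frac{\rho_j}2.$$
From now on $\rho_j$ denotes the final threshold. Taking expectations and using Eq. (7) with Jensen's inequality gives
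$$\mathbb E\sum_t\big(f_t(x_t)-f_t(y_{t,j})\big)\le\sqrt T\Big(2M+2M\ln(2+2\sqrt T)-\tfrac12\mathbb E\rho_j\Big).\tag{8}$$

*Step 3: the regret of the proposals.* Fix a value $\rho\in\{M,2M,4M,\dots\}$. Condition on the history up to the moment when the threshold of chip $j$ becomes $\rho$, assuming that it does. Call the rounds played with this threshold the *phase*.

Let $b_t$ indicate that the new copy receives feedback on round $t$ of the phase. For later rounds up to $T$, let the $b_t$ be independent coins of mean $1/\rho$. Within the phase, given the entire past and the copy's random seed, $b_t$ has mean $(1/s_j)(s_j/\rho)=1/\rho$. So the $b_t$ are i.i.d. and independent of that seed.

Both $y_{t,j}$ and whether $t$ belongs to the phase are determined before round $t$ is played. Hence
$$\mathbb E\sum_{t\in\text{phase}}\big(f_t(y_{t,j})-f_t(x)\big)=\rho\,\mathbb E\sum_{t\in\text{phase}}b_t\big(f_t(y_{t,j})-f_t(x)\big).$$
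The last sum is at most the copy's regret on a prefix of the sequence $(f_t:b_t=1)$. Given the $b_t$, this sequence is fixed, and its expected length is at most $T/\rho$. By Eq. (6) and Jensen's inequality, the right side is at most
$$\rho\,B(2^j)\sqrt{T/\rho}=B(2^j)\sqrt{\rho T}.$$

The value $\rho$ is reached exactly when $\rho\le\rho_j$. Summing the geometric series over these values gives
$$\mathbb E\sum_t\big(f_t(y_{t,j})-f_t(x)\big)\le4B(2^j)\sqrt T\;\mathbb E\sqrt{\rho_j}.$$
Add this to Eq. (8), and use $4B\sqrt\rho-\rho/2\le8B^2$ and $M\le C\ln T$. ∎

## D Proof of Theorem 5

(1) The adversary hides a vector $\theta$ and subtracts from it whatever the player has learned.

Let $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and zero elsewhere. This is a continuously differentiable density with mean zero and Fisher information $\int\varphi'^2/\varphi=\pi^2$. Draw $u_1,\dots,u_d$ and $v_1,\dots,v_T$ independently from $\varphi$. Put $\theta=u/(8\sqrt d)$, so that $|\theta|\le1/8$.

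Let $z_t=\theta\cdot x_t+v_t/4$, and let $m_t$ be the posterior mean of $\theta$ given $(x_\tau,z_\tau)_{\tau<t}$. By Bayes' rule, this posterior does not depend on the player's strategy and is unchanged by conditioning on the player's random seed. The adversary plays
$$f_t(x)=\tfrac12+\tfrac14v_t+(\theta-m_t)\cdot x\in[0,1].$$
Given the past, observing $f_t(x_t)$ is equivalent to observing $z_t$. Hence $\mathbb Ef_t(x_t)=1/2$.

We bound the posterior variance by the van Trees argument [18]. Fix the player's seed, so that $x_\tau$ is a function of $z_1,\dots,z_{\tau-1}$. Let $H$ be the joint density of $(\theta,z_1,\dots,z_{t-1})$, and let $H_0$ be the prior density of $\theta$. As a function of $\theta$, the density $H$ is continuously differentiable and compactly supported. Integration by parts gives
$$\mathbb E\big[(\theta-m_t)\cdot\nabla_\theta\ln H\big]=-d,\qquad\nabla_\theta\ln H=\nabla\ln H_0(\theta)-4\sum_{\tau<t}\frac{\varphi'(v_\tau)}{\varphi(v_\tau)}\,x_\tau.$$
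Each summand has mean zero given $\theta$ and the earlier noise, so the terms are orthogonal. Thus
$$\mathbb E|\nabla_\theta\ln H|^2\le64\pi^2d^2+16\pi^2T\le80\pi^2d^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\theta-m_t|^2\ge1/(80\pi^2)$.

Let $L=\sum_t(\theta-m_t)$. Then
$$\mathbb E[\theta\cdot L]=\sum_t\mathbb E|\theta-m_t|^2\ge\frac T{80\pi^2},$$
and so $\mathbb E|L|\ge T/(10\pi^2)$.

A one-dimensional marginal of the uniform measure on the unit ball is symmetric and has density at most $\sqrt d$. Hence $L\cdot x\le-|L|/(4\sqrt d)$ on at least a quarter of the ball. For $\epsilon\le1/4$, this gives
$$q_\epsilon(F)\le\frac T2+\frac14\sum_tv_t-\frac{|L|}{4\sqrt d}.$$
Since $d\le2\sqrt T$, we conclude that
$$\mathbb E\,\mathbf R_T^\epsilon\ge\frac T{40\pi^2\sqrt d}\ge\frac{T^{3/4}}{600}.$$

(2) Assume $\mu$ is isotropic, and let $\delta=C_1\kappa\sqrt{(\ln d)/k}$ for a large constant $C_1$. The claim is trivial if $\delta\ge1$, so suppose $\delta<1$.

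Given $F$, let $A=\{F\le q_\epsilon(F)\}$ and $A'=(1-\delta)A+\delta S$. By convexity, $F\le q_\epsilon(F)+\delta T$ on $A'$. Suppose $E_k$ misses $A'$. As in the proof of Theorem 2, there is a pair $(\theta,r)$ that satisfies Eq. (4) with $X_i=G_i$ and has $\theta\cdot x\le r\le1$ on $A'$.

Since $\mu(A)\ge\epsilon$, Eq. (2) shows that some $x\in A$ has $\theta\cdot x\ge-C\kappa$. Therefore $\delta\,\theta\cdot y\le1+C\kappa$ for every $y\in S$. It follows that $\theta$ belongs to
$$\Theta=(C_2\kappa/\delta)\,\Theta_S$$
for a universal $C_2\ge1$. This set does not depend on $F$.

Lemma 1, applied to the set $S$ of measure $1$, gives
$$\mathbb Eh_\Theta(G)\le C\kappa\sqrt{\ln d}/\delta=C\sqrt k/C_1.$$
Also, $\delta<1$ forces $k\ge C_1^2\ln2$. So for large $C_1$ the hypothesis of Lemma 2 holds. With probability at least $1-e^{-ck}$, it excludes such a pair for all $F$ at once. ∎
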